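# Stochastic Weakly Convex Constrained Optimization at a Cost Independent of the Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic optimization in $\mathbb R^d$ with a weakly convex objective and $m$ weakly convex inequality constraints. Under a regularity condition with constant $\delta$, Yang et al. (2026) find a nearly $\epsilon$-KKT solution with $O(m\delta^{-6}\epsilon^{-6})$ oracle calls. Chen et al. (2025) need $\tilde O(m\epsilon^{-5})$ calls for fixed $\delta$. We show that the same condition allows a complexity that **stays bounded as $m\to\infty$**. A single-loop method, run on a random pool of constraints, needs
$$\tilde O\big(\delta^{-3}\epsilon^{-4}+\min\{m,\,d/\delta\}\,\delta^{-2}\epsilon^{-3}\big)$$
calls. When the constraints are smooth, a second method needs $\tilde O(\epsilon^{-4})$ calls **with no dependence on $m$ or $d$**, under the usual two-sided form of approximate complementarity. Under the full-rank condition of Yang et al., where $\delta$ itself shrinks with $m$, we reduce their bound from $m^7\epsilon^{-6}$ to $\tilde O(m^{3/2}\epsilon^{-4})$. Lower bounds match $\delta^{-3}\epsilon^{-4}$ and $m^{3/2}\epsilon^{-4}$.

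## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}F(x)\quad\text{s.t.}\quad h_k(x)\le0,\quad k=1,\dots,m,\tag{1}$$
where all functions are weakly convex, may be non-smooth, and are observed only through samples. The number $m$ can be very large. Fair learning imposes a constraint for each group and threshold, and continual learning imposes one for each protected task.

Yang et al. (2026) apply a single-loop method to the hinge penalty $F+\frac\beta m\sum_k[h_k]_+$. They assume that, at infeasible points, subgradients of the averaged hinge have norm at least $\delta$. Their method reads $O(1)$ constraints per iteration. However, it maintains an estimate of every constraint, so it takes $O(m\delta^{-6}\epsilon^{-6})$ iterations. The double-loop method of Chen et al. (2025) lowers the exponent of $1/\epsilon$ to five and keeps the factor $m$. This leaves a basic question: *must the cost of finding a nearly $\epsilon$-KKT solution grow with the number of constraints?*

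**Table 1.** Oracle calls for a weakly convex (WC) objective and fixed regularity constants. One call evaluates one function on one sample. The last row uses the weak sense of Definition 3.3.

| Reference | Loop | Constraints | Oracle calls |
|---|---|---|---|
| Ma et al. (2020), Boob et al. (2023) | Double | WC | $\tilde O(\epsilon^{-6})$ per constraint |
| Liu & Xu (2025) | Single | WC | $O(\epsilon^{-6})$ per constraint |
| Yang et al. (2026) | Single | WC | $O(m\epsilon^{-6})$ |
| Chen et al. (2025) | Double | WC | $\tilde O(m\epsilon^{-5})$ |
| Corollary 5.2 | Single | WC | $\tilde O(\epsilon^{-4}+\min\{m,d\}\epsilon^{-3})$ |
| Theorem 5.3 | Single | WC | $\tilde O(\epsilon^{-6})$ |
| Theorem 5.4 | Double | Smooth | $\tilde O(\epsilon^{-4})$ |

Under the condition of Yang et al., the answer is no. Our contributions are the following.

- We show that $\tilde O(d/\delta)$ random constraints can replace all $m$. We give a single-loop method, with at most eight expected calls per iteration, in which the size of this pool affects only an $\epsilon^{-3}$ term.
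- For smooth constraints, we prove that the active gradients at any feasible point span only $O(\delta^{-2})$ dimensions. It follows that $\tilde O(\delta^{-3})$ random constraints control the distance to the feasible set in a whole neighborhood. This gives the rate $\tilde O(\epsilon^{-4})$ uniformly in $m$ and $d$.
- We determine the optimal dependence on $\delta$ in the leading term, and the optimal dependence on $m$ under the full-rank condition.

## 2 Related Work

Ma et al. (2020) and Boob et al. (2023) solve (1) through convex proximal subproblems, and Huang & Lin (2023) use switching subgradient steps. Liu & Xu (2025) minimize a Huber penalty with $O(\epsilon^{-4})$ subgradients and $O(\epsilon^{-6})$ samples of the whole constraint vector. The closest works are Yang et al. (2026) and Chen et al. (2025), which sample constraints but pay a factor $m$.

For smooth problems, Curtis et al. (2026) obtain $\tilde O(\epsilon^{-6})$ with a quadratic penalty. Cui et al. (2026) and Tang et al. (2026) report $O(\epsilon^{-3})$ when the stochastic gradients are also mean-square Lipschitz. These three methods evaluate all constraints and need a smooth objective.

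Without constraints, the $O(\epsilon^{-4})$ rate of Davis & Drusvyatskiy (2019) is optimal in high dimension (Li & Pan, 2026; Liu, 2026). Our lower bounds are reductions to Liu's theorem.

Bounds free of $m$ are familiar for convex constraints that can be evaluated exactly and satisfy an averaged error bound (Nedić, 2011; Patrascu & Necoara, 2018). In our setting, even the sign of a constraint is expensive to learn. Replacing a family of constraints by a sample is the scenario approach (de Farias & Van Roy, 2004; Calafiore & Campi, 2005). Lemma 4.2 uses a covering argument of the kind found in Luedtke & Ahmed (2008).

Our algorithms also borrow several tools.

- Sampling from a soft-max inside a small ball is due to Carmon et al. (2021) and Asi et al. (2021), who treat convex functions with exact values.
- Our value estimator is a clipped variant of MSVR (Jiang et al., 2022). We apply it to a slowly moving average of the iterates, like the anchor of Zhang et al. (2020).
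- We use randomized series for exponentials and reciprocals (Beskos et al., 2006; Booth, 2007), multilevel debiasing (Blanchet & Glynn, 2015), and a drift argument in the style of Hajek (1982).

## 3 Notations and Preliminaries

Let $\|\cdot\|$ be the Euclidean norm and $\mathbb B(x,r)$ the closed ball. A function $\phi$ is $\rho$-weakly convex if $\phi+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential $\partial\phi$ obeys the usual sum, maximum and chain rules (Clarke, 1983, §2.3). Let $X\ne\emptyset$ be the feasible set, assume $F^*=\inf_XF>-\infty$, and put
$$D(x)=\operatorname{dist}(x,X),\qquad P(x)=\frac1m\sum_{k=1}^m[h_k(x)]_+ .$$

We use one constant $L\ge1$ for all Lipschitz, curvature and noise bounds.

**Assumption 3.1.** The functions $F$ and $h_k$ are $L$-Lipschitz and $L$-weakly convex. We can sample unbiased subgradients $\partial f(x,\zeta)$ of $F$ and $\partial h_k(x,\xi)$ of $h_k$, with second moments at most $L^2$. We can also sample unbiased values $h_k(x,\xi)$ satisfying
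$$\mathbb E|h_k(x,\xi)-h_k(x)|^2\le L^2,\qquad \mathbb E|h_k(x,\xi)-h_k(y,\xi)|^2\le L^2\|x-y\|^2 .$$

**Assumption 3.2.** There is $\delta\in(0,1]$ such that $\operatorname{dist}(0,\partial P(x))\ge\delta$ for all $x\notin X$.

These are the hypotheses of Yang et al. (2026), whose proof also uses the second-moment bound on $\partial h_k(x,\xi)$. Their sufficient condition for Assumption 3.2 is *full rank at violating points* (FRVP): for some $\sigma\in(0,1]$,
$$\Big\|\sum_k\lambda_kv_k\Big\|\ge\sigma\|\lambda\|\qquad\text{for all }x\notin X,\ v_k\in\partial h_k(x),\ \lambda\in\mathbb R^m .$$
It gives $\delta=\sigma/m$.

Write $\operatorname{res}(\bar x,\lambda)=\operatorname{dist}\big(0,\partial F(\bar x)+\sum_k\lambda_k\partial h_k(\bar x)\big)$.

**Definition 3.3.** A random point $x$ is a *nearly $\epsilon$-KKT solution* if there are random $\bar x$ and $\lambda\ge0$ such that (i) holds, and (ii)–(iv) hold together with probability at least $1-\epsilon$:

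- (i) $\mathbb E\|x-\bar x\|\le\epsilon$ and $\mathbb E\operatorname{res}(\bar x,\lambda)\le\epsilon$;
- (ii) $h_k(\bar x)\le\epsilon$ for every $k=1,\dots,m$;
- (iii) $\sum_k\lambda_k|h_k(\bar x)|\le\epsilon$;
- (iv) $\lambda_k=0$ whenever $h_k(\bar x)<0$.

If (iv) is dropped, we say that $x$ is such a solution *in the weak sense*.

Conditions (i)–(iv) imply the guarantee in Corollary 5.4 of Yang et al. The weak sense measures complementarity through $|\lambda_kh_k|$, as Liu & Xu (2025) and Curtis et al. (2026) do.

Throughout, $\kappa=L/\delta$ and $p=\epsilon/(16L)$. Oracle counts are expectations. The notation $\tilde O$ hides powers of $L$ and logarithms of the displayed parameters. It hides no $\log m$ when $m$ is absent from a bound.

## 4 A Sampled Soft-max Penalty and Theory

### 4.1 Error bounds and constraint pools

Assumption 3.2 forces every infeasible point to violate a fixed fraction of the constraints.

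**Lemma 4.1.** Let Assumption 3.1 hold.

(a) Under Assumption 3.2, $\delta D\le P$. For each $x\notin X$, at least a fraction $1/(2\kappa)$ of the indices satisfy $h_k(x)\ge\delta D(x)/2$.

(b) Under FRVP, $(\sigma/\sqrt m)D\le\max_k[h_k]_+$.

*Proof.* We use the standard passage from slopes to error bounds. Let $\phi\ge0$ be weakly convex with $\operatorname{dist}(0,\partial\phi)\ge c$ outside $X$. For $0<c'<c$, a minimizer $y$ of $\phi+c'\|\cdot-x\|$ satisfies $\operatorname{dist}(0,\partial\phi(y))\le c'$. Hence $y\in X$ and $c'D(x)\le\phi(x)$. Now let $c'\uparrow c$.

For (a), take $\phi=P$. If $f$ is the fraction in question, then $h_k\le LD$ gives $\delta D\le P\le fLD+\delta D/2$.

For (b), take $\phi=\max_k[h_k]_+$. Outside $X$ its subgradients have the form $\sum_k\lambda_kv_k$ with $\lambda$ in the simplex, and there $\|\lambda\|\ge1/\sqrt m$. ∎

Fix a starting point $x_0$, a tolerance $\tau>0$, the radius $r=\tau/(8L)$, and an integer $J\ge2$. For a list $S$ of indices, put $M(x)=\max_{k\in S}[h_k(x)]_+$. We call $S$ a *$\nu$-pool* if
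$$\nu D(x)\le M(x)+\tau\qquad\text{for all }x\in\mathbb B(x_0,Jr/2).\tag{2}$$
By Lemma 4.1, the full list is a $\delta$-pool under Assumption 3.2 and a $(\sigma/\sqrt m)$-pool under FRVP.

**Lemma 4.2.** Under Assumptions 3.1 and 3.2, a list of $n=\lceil2\kappa(d\log J+\log(1/p))\rceil$ independent uniform indices is a $(\delta/2)$-pool with probability at least $1-p$.

*Proof.* The ball in (2) has a $4r$-net with at most $(1+J/4)^d\le J^d$ points. At each net point $y$, the inequality $M(y)\ge\delta D(y)/2$ fails with probability at most $e^{-n/(2\kappa)}$. So it holds on the whole net with probability at least $1-p$. If $\|x-y\|\le4r$, then
$$M(x)\ge\tfrac\delta2\big(D(x)-4r\big)-4Lr\ge\tfrac\delta2D(x)-\tau.\qquad∎$$

### 4.2 The penalty

Relabel the pool as $\mathbf h=(h_1,\dots,h_n)$. For $\beta\ge1$ and $\ell\ge\log(n+1)$, define on $\mathbb R^n$
$$H(u)=\beta\tau\log\Big(1+\sum_{k=1}^ne^{u_k/\tau-\ell}\Big),\qquad \pi_k(u)=\frac{e^{u_k/\tau-\ell}}{1+\sum_ie^{u_i/\tau-\ell}},\qquad\pi_0=1-\sum_{k\ge1}\pi_k .$$
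The function $H$ is convex and nondecreasing, with partial derivatives $\beta\pi_k$. It satisfies
$$\beta\big[\max_ku_k-\ell\tau\big]_+\le H(u)\le\beta\big[\max_ku_k-\ell\tau\big]_++\beta\ell\tau.\tag{3}$$

For any fixed $e\in\mathbb R^n$, the function $\Psi(x)=F(x)+H(\mathbf h(x)+e)$ is $\rho$-weakly convex with $\rho=2\beta L$, and
$$\partial\Psi(x)=\partial F(x)+\beta\sum_{k\ge1}\pi_k(\mathbf h(x)+e)\,\partial h_k(x).\tag{4}$$

The vector $e$ will be the error in our estimates of the constraint values. We keep it inside the function being minimized, so the descent argument pays only for its changes. Errors of order $\epsilon$ are then acceptable, whereas the analysis of Yang et al. needs errors of order $\epsilon^2$.

### 4.3 Limits of constraint sampling

An error bound for the maximum alone does not remove $m$. On $\mathbb R$, take $F(x)=-x$ and $h_k(x)=x-1$ for all $k$. Replacing one unknown constraint by $x\le0$ moves the KKT point from $1$ to $0$. Both problems satisfy $D=\max_k[h_k]_+$, and telling them apart takes $\Omega(m)$ calls.

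For non-smooth constraints, a fixed pool cannot be much smaller than $d$. Let $m=2n$, where $n$ is a small constant multiple of $d$. Choose unit vectors $a_S$, indexed by the $n$-element subsets of $\{1,\dots,m\}$, with pairwise inner products at most $1/2$. Put
$$h_k(x)=\max\Big\{\|x\|-2,\ \max_{S\not\ni k}\langle a_S,x\rangle-1\Big\}.$$
Every infeasible point violates at least half of these constraints. If $h_k(x)\ge0$ and $v\in\partial h_k(x)$, then $\langle v,x\rangle\ge h_k(x)+1\ge\|x\|/2$. So Assumption 3.2 holds with $\delta=1/4$. Yet $2a_S$ satisfies every constraint in $S$ and violates the others by $1$.

## 5 Stochastic Algorithms

### 5.1 Setting I: weakly convex constraints

Algorithm 1 keeps an iterate $x_t$, a slowly moving anchor $z_t$ with $\|x_t-z_t\|\le r$, and an estimate $u_t$ of $\mathbf h(z_t)$. A random weight corrects for the difference between $x_t$ and $z_t$.

Put $h_0\equiv0$. For $k\in\{0,\dots,n\}$, draw $N\sim\text{Poisson}(1)$ and set
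$$W_k=\prod_{i=1}^N\Big(1+\frac{h_k(x_t,\xi_i)-h_k(z_t,\xi_i)}\tau\Big).$$
Let $W^{(1)},W^{(2)},\dots$ be independent copies of $W_k$, each with its own index $k\sim\pi(u_t)$. Draw $N'$ with $\Pr(N'=j)=2^{-j-1}$ for $j\ge0$, and set
$$W'=2^{N'+1}\prod_{j=1}^{N'}(1-W^{(j)}).$$
All draws are fresh and independent. Below, $\Pi$ denotes projection and $\operatorname{clip}_B$ truncates to $[-B,B]$.

> **Algorithm 1**
>
> 1. Set $z_0=x_0$. By median of means, compute $u_0$ such that $\|u_0-\mathbf h(x_0)\|_\infty\le\tau/4$ with probability at least $1-p$.
> 2. For $t=0,\dots,T-1$, where $T=JK$:
>    - Draw $k\sim\pi(u_t)$ and set $g_t=\partial f(x_t,\zeta)+\beta W_kW'\,\partial h_k(x_t,\xi)$.
>    - Set $z_{t+1}=z_t+\alpha(x_t-z_t)$ and $x_{t+1}=\Pi_{\mathbb B(z_{t+1},r)}(x_t-\eta g_t)$.
>    - Draw $i$ uniformly from $\{1,\dots,n\}$ and a sample $\xi'$. Leave the other coordinates of $u_t$ unchanged and set
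>    $$u_{t+1,i}=u_{t,i}+\operatorname{clip}_B\Big(n\big[h_i(z_{t+1},\xi')-h_i(z_t,\xi')+\gamma\,(h_i(z_t,\xi')-u_{t,i})\big]\Big).$$
> 3. Return $z_{\hat\jmath K}$, with $\hat\jmath$ uniform in $\{0,\dots,J-1\}$.

Given $\nu\in(0,1]$ and a gap bound $\Delta$, the parameters are
$$\begin{gathered}\beta=\frac{128L}\nu,\quad\tau=\frac\epsilon{500\beta\ell},\quad r=\frac\tau{8L},\quad B=\frac\tau{5\ell},\quad G=3\beta L,\quad J=\Big\lceil\frac{200\Delta}{\epsilon r}\Big\rceil,\\ K=\Big\lceil\Big(\frac{200G}\epsilon\Big)^2+\frac{2n\ell}r\Big\rceil,\quad\alpha=\frac1{2K},\quad\gamma=\alpha r,\quad\eta=\frac{2r}{G\sqrt K}.\end{gathered}\tag{5}$$
Here $\ell\ge5$ is chosen so that $e^\ell\ge2nT/p$. The right side grows polynomially in $\ell$, also when $n$ comes from Lemma 4.2, so a logarithmic $\ell$ suffices.

**Theorem 5.1.** Let Assumption 3.1 hold, let $0<\epsilon\le\nu^2/(16L)$, and let $\Delta\ge4+\mathbb E[F(x_0)-F^*]_+$. Suppose that, with probability at least $1-2p$, the list $S$ is a $\nu$-pool and
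$$\max_kh_k(x_0)\le\nu^2/(32L).\tag{6}$$
Then Algorithm 1 returns a nearly $\epsilon$-KKT solution $x$ of (1), with $\|x-\bar x\|\le\nu\epsilon$ surely, using
$$\tilde O\big(\Delta\nu^{-3}\epsilon^{-4}+\Delta n\nu^{-2}\epsilon^{-3}\big)$$
oracle calls.

The proof is in Appendix B. Combining the theorem with Section 4.1 gives our main result.

**Corollary 5.2.** Let Assumption 3.1 hold. Let $\epsilon$ and $\Delta$ be as in Theorem 5.1, and let (6) hold with probability at least $1-p$, for the value of $\nu$ given below.

(a) Under Assumption 3.2, with $\nu=\delta/2$, a nearly $\epsilon$-KKT solution is found with
$$\tilde O\big(\Delta\delta^{-3}\epsilon^{-4}+\Delta\min\{m,d/\delta\}\,\delta^{-2}\epsilon^{-3}\big)\ \text{ calls.}$$

(b) Under FRVP, with $\nu=\sigma/\sqrt m$, it is found with $\tilde O(\Delta m^{3/2}\sigma^{-3}\epsilon^{-4})$ calls.

*Proof.* For (a), use the full list if $m\le\kappa d$, and the list of Lemma 4.2 otherwise. For (b), use the full list and note that $m\epsilon\le1$. ∎

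**Remark.** With a random pool, Algorithm 1 never queries the other constraints, but condition (ii) holds for all of them. The same proof covers infinitely many constraints drawn from a distribution, provided $\delta D\le\mathbb E_k[h_k]_+$. In case (b), the bound of Yang et al. is $O(m^7\sigma^{-6}\epsilon^{-6})$.

The next theorem has a slower rate but involves neither $m$ nor $d$. It also supplies the starting point required in (6).

**Theorem 5.3.** Let Assumptions 3.1 and 3.2 hold. Let $x_0$ be arbitrary, $\epsilon\le1/2$, and $\Delta_0\ge F(x_0)+4\kappa P(x_0)-F^*+1$.

(a) A nearly $\epsilon$-KKT solution can be found with $\tilde O(\Delta_0\delta^{-7}\epsilon^{-6})$ calls.

(b) Let $p'\in(0,1/2)$. With the same number of calls, up to powers of $\log(1/p')$, one can find $x$ such that $\Pr(\max_kh_k(x)\le\epsilon)\ge1-p'$ and $\mathbb E[F(x)-F^*]_+=O((\Delta_0+L)\log(1/p'))$.

The proof is in Appendix C. Applying (b) at accuracy $\delta^2/(128L)$ shows that Corollary 5.2(a) holds from **any starting point**. In that case $\Delta=\tilde O(\Delta_0)$, and there is an additive cost $\Delta_0\operatorname{poly}(1/\delta,\log(\Delta_0/\epsilon))$. For fixed $\delta$ and $\Delta_0$, the hypotheses of Yang et al. therefore yield
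$$\tilde O\big(\epsilon^{-4}+\min\{m,\ d,\ \epsilon^{-3}\}\,\epsilon^{-3}\big).$$

### 5.2 Setting II: smooth constraints

For smooth constraints we draw a small new pool at every step. The objective may still be non-smooth, and the sample functions $h_k(\cdot,\xi)$ need not be smooth.

**Theorem 5.4.** Let Assumptions 3.1 and 3.2 hold, and let each $h_k$ have an $L$-Lipschitz gradient. Let $\epsilon\le1$, and let $x_0$ and $\Delta$ be as in Corollary 5.2(a). Then Algorithm 2 in Appendix D finds a nearly $\epsilon$-KKT solution in the weak sense with
$$\tilde O\big(\Delta\operatorname{poly}(1/\delta)\,\epsilon^{-4}\big)$$
calls, independently of $m$ and $d$.

**Remark.** The power of $1/\delta$ given by our proof is large, namely 22, and we have not optimized it. The proof uses Assumption 3.2 only through $\delta D\le P$. It therefore covers fairness constraints $|c_k(x)|\le b_k$ with smooth $c_k$, because splitting each into two inequalities only halves $P$.

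### 5.3 Lower bounds

**Theorem 5.5.** Let $\epsilon$ be below an absolute constant, and let $1\le\Delta\le\epsilon^{-2}$. Consider problems in arbitrary dimension with $L=2$, exact oracles, and a feasible $x_0$ satisfying $F(x_0)-F^*\le\Delta$. Suppose a randomized algorithm guarantees $\|x-\bar x\|\le\nu\epsilon$ and $\mathbb E\operatorname{res}(\bar x,\lambda)\le\epsilon$. For every $m\ge1$, its worst-case expected number of calls is

(a) $\Omega(\Delta\delta^{-3}\epsilon^{-4})$ under Assumption 3.2, where $\nu=\delta$;

(b) $\Omega(\Delta m^{3/2}\sigma^{-3}\epsilon^{-4})$ under FRVP, where $\nu=\sigma/\sqrt m$.

The proof is in Appendix E. Theorem 5.1 delivers the radius required here, and the analysis of Yang et al. likewise gives a radius $O(\delta\epsilon)$ in expectation. For this guarantee, Corollary 5.2(b) is optimal up to logarithms. So is Corollary 5.2(a) when $m\le1/(\delta\epsilon)$.

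## 6 Conclusion and Discussion

For fixed $\delta$, the complexity of (1) is bounded independently of the number of constraints. This matters when $m\gg1/\delta$, that is, when the constraints overlap heavily. For linearly independent constraints, the optimal dependence is $m^{3/2}$.

Our guarantees concern the KKT conditions of (1). We do not bound the Moreau gradient of the unsmoothed hinge penalty, which Yang et al. use as an intermediate step, and we do not treat their compositional objectives. We also do not know whether $\tilde O(\epsilon^{-4})$ is attainable uniformly in both $m$ and $d$ for non-smooth constraints.

## Appendix A. Technical Lemmas

We use three standard facts.

- **Median of means** (Minsker, 2015). Let a random vector have total variance at most $L^2$. Its mean can be estimated within $\zeta\le L$, with probability $1-p'$, from $O(L^2\zeta^{-2}\log(2/p'))$ samples in any dimension.
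- **Freedman's inequality** (1975). Let martingale differences be bounded by $b$, with conditional variances summing to at most $V$. Their sum exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2V+2ab/3))$.
- **Net theorem** (Haussler & Welzl, 1987). For a set system of VC dimension $v$, a sample of size $O(a^{-1}(v\log(2v/a)+\log(1/p')))$ meets every set of probability at least $a$, except with probability $p'$.

**Lemma A.1.** Let $\phi$ be weakly convex and $\Gamma=\phi(z)-\min_{\mathbb B(z,s)}\phi$. There is $\bar x$ with $\|\bar x-z\|\le s/2$ and $\operatorname{dist}(0,\partial\phi(\bar x))\le2\Gamma/s$.

*Proof.* If $\Gamma=0$, take $\bar x=z$. Otherwise minimize $\phi+(2\Gamma/s)\|\cdot-z\|$ over the ball. Comparison with $z$ shows that the minimizer lies within $s/2$ of $z$. It is therefore interior, and its optimality condition gives the claim. ∎

For Algorithm 1, put
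$$e_t=u_t-\mathbf h(z_t),\qquad\Psi_t(x)=F(x)+H(\mathbf h(x)+e_t).$$
Let $\mathbb E_t$ denote expectation given the history before iteration $t$. This history determines $z_{t+1}$.

**Lemma A.2.** We have $\mathbb E_tg_t\in\partial\Psi_t(x_t)$ and $\mathbb E_t\|g_t\|^2\le G^2$. An iteration makes at most eight calls in expectation.

*Proof.* Let $\hat a_k=(h_k(x_t,\xi)-h_k(z_t,\xi))/\tau$ and $a_k=\mathbb E\hat a_k$. Then $\mathbb E\hat a_k^2\le1/64$ and $|a_k|\le1/8$. The Poisson generating function gives
$$\mathbb EW_k=e^{a_k},\qquad\mathbb EW_k^2=e^{2a_k+\mathbb E\hat a_k^2}\le e^{17/64},$$
$$\mathbb E(1-W_k)^2=(e^{a_k}-1)^2+e^{2a_k}\big(e^{\mathbb E\hat a_k^2}-1\big)\le\tfrac1{20}.$$
With $Z=\sum_{k=0}^n\pi_k(u_t)e^{a_k}$, it follows that
$$\mathbb EW'=\sum_{j\ge0}(1-Z)^j=\frac1Z,\qquad\mathbb EW'^2\le\sum_{j\ge0}2^{j+1}20^{-j}=\frac{20}9 .$$
Since $\pi_k(u_t)e^{a_k}/Z=\pi_k(\mathbf h(x_t)+e_t)$, equation (4) gives the first claim.

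Next, $\mathbb E(W_kW')^2\le3$, so $(\mathbb E_t\|g_t\|^2)^{1/2}\le L+\sqrt3\beta L\le G$.

Finally, $\mathbb EN=\mathbb EN'=1$. An iteration thus uses at most two subgradients and, on average, three pairs of values. ∎

Assume now that $\|e_0\|_\infty\le\tau/4$, and let $t^*$ be the first time at which $\|e_t\|_\infty>\tau$. Define the *frozen process* by running Algorithm 1 until $t^*$ and setting $u_t=\mathbf h(z_t)+e_{t^*}$ afterwards. Lemma A.2 applies to this process as well.

**Lemma A.3.** We have $\Pr(t^*\le T)\le p$. In the frozen process, $\|e_t\|_\infty\le2\tau$ for all $t$. Moreover, for every point $y$ determined before iteration $t$,
$$\mathbb E_t\Psi_{t+1}(y)\le\Psi_t(y)+8\alpha\rho r^2.\tag{7}$$

*Proof.* Fix $t<t^*$ and a coordinate $k$. Let $Q$ be the increment of $u_{t,k}$ before clipping, with $Q=0$ if $i\ne k$. Then
$$\mathbb E_tQ=h_k(z_{t+1})-h_k(z_t)-\gamma e_{t,k},\qquad\mathbb E_tQ^2\le n(L\alpha r+\gamma L+\gamma\tau)^2\le v:=9nL^2\gamma^2 .$$
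The bound $K\ge2n\ell/r$ gives $v\le\gamma B\tau/4$. Clipping changes the mean by at most $v/B$. Hence
$$e_{t+1,k}=(1-\gamma)e_{t,k}+b_t+\chi_t,$$
where $b_t$ is determined before iteration $t$ and
$$|b_t|\le\gamma\tau/4,\qquad\mathbb E_t\chi_t=0,\qquad|\chi_t|\le2B,\qquad\mathbb E_t\chi_t^2\le v .$$

Unroll this recursion for $t\le t^*$. The initial error and the terms $b_s$ each contribute at most $\tau/4$. For fixed $t$, apply Freedman's inequality to $\sum_{s<t}(1-\gamma)^{t-1-s}\chi_s\mathbf 1_{s<t^*}$, with $V=v/\gamma\le B\tau/4$. This sum exceeds $\tau/2$ in absolute value with probability at most $2e^{-3\tau/(14B)}\le2e^{-\ell}$. A union bound over $k$ and $t$ proves the first claim.

Let $w=e_{t+1}-e_t$. We have $\|w\|_\infty\le B+L\alpha r\le\tau$, which proves the second claim.

For $t\ge t^*$, inequality (7) is trivial. For $t<t^*$, we have $|\mathbb E_tw_k|\le\frac54\gamma\tau$ and $\mathbb E_tw_k^2\le v+(\frac54\gamma\tau)^2\le\frac12\gamma\tau^2$. Put $\pi=\pi(\mathbf h(y)+e_t)$. Using $\log(1+s)\le s$, and $e^s-1\le s+s^2$ for $|s|\le1$, we get
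$$\Psi_{t+1}(y)-\Psi_t(y)=\beta\tau\log\Big(\pi_0+\sum_{k\ge1}\pi_ke^{w_k/\tau}\Big)\le\beta\sum_{k\ge1}\pi_k\Big(w_k+\frac{w_k^2}\tau\Big).$$
The conditional expectation of the right side is at most $2\beta\gamma\tau=8\alpha\rho r^2$. ∎

## Appendix B. Proof of Theorem 5.1

Condition on $x_0$, $S$ and $u_0$, and suppose that (2), (6) and $\|e_0\|_\infty\le\tau/4$ hold. We analyze the frozen process. Every anchor lies in $\mathbb B(x_0,Jr/2)$, so (2) applies to it. Define
$$V_t=\Psi_t(z_t)=F(z_t)+H(u_t),\qquad\Gamma_j=V_{jK}-\min_{\mathbb B(z_{jK},r/2)}\Psi_{jK},$$
$$M_j=M(z_{jK}),\qquad Y_j=H(u_{jK})/\beta,\qquad\bar M=\nu^2/(16L).$$
By (3) and $\|e_t\|_\infty\le2\tau$,
$$M_j-(\ell+2)\tau\le Y_j\le M_j+\ell\tau.\tag{8}$$

**Step 1: descent over $K$ iterations.** We claim that
$$\mathbb E_{jK}V_{(j+1)K}\le V_{jK}-\Gamma_j/3+\epsilon r/100.\tag{9}$$

Let $y$ attain the minimum in $\Gamma_j$, and put $\Psi^*=\Psi_{jK}(y)$. The anchor moves at most $r/2$ in $K$ iterations. Thus $y\in\mathbb B(z_t,r)$ for $jK\le t\le(j+1)K$, and $A_t:=\|x_t-y\|^2\le4r^2$.

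Nonexpansiveness of the projection, Lemma A.2 and weak convexity give
$$\Psi_t(x_t)-\Psi_t(y)\le\frac{A_t-\mathbb E_tA_{t+1}}{2\eta}+\frac{\eta G^2}2+2\rho r^2 .$$
Inequality (7) at $z_{t+1}$, followed by weak convexity along $[z_t,x_t]$, gives
$$\mathbb E_tV_{t+1}\le(1-\alpha)V_t+\alpha\Psi_t(x_t)+\tfrac{17}2\alpha\rho r^2 .$$
Repeated use of (7) at $y$ gives $\mathbb E_{jK}\Psi_t(y)\le\Psi^*+4\rho r^2$. Combining these three bounds,
$$\mathbb E_{jK}[V_{t+1}-\Psi^*]\le(1-\alpha)\mathbb E_{jK}[V_t-\Psi^*]+\alpha\Big(\frac{\mathbb E_{jK}[A_t-A_{t+1}]}{2\eta}+\frac{\eta G^2}2+15\rho r^2\Big).$$

Unroll this over $K$ steps. The weights $(1-\alpha)^{(j+1)K-1-t}$ increase to $1$, so the weighted sum of the differences $A_t-A_{t+1}$ is at most $4r^2$. Since $(1-\alpha)^K\le2/3$,
$$\mathbb E_{jK}V_{(j+1)K}-\Psi^*\le\frac23\Gamma_j+\frac{r^2}{K\eta}+\frac{\eta G^2}4+8\rho r^2=\frac23\Gamma_j+\frac{rG}{\sqrt K}+8\rho r^2 .$$
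By (5), each of the last two terms is at most $\epsilon r/200$. This proves (9).

**Step 2: the average gap is small.** By (2), $F(z_T)\ge F^*-LD(z_T)\ge F^*-\beta(M_J+\tau)$. With (8), this yields $V_T\ge F^*-\beta(\ell+3)\tau$. By (6) and (8), $V_0\le F(x_0)+4+\beta\ell\tau$. Hence
$$V_0-V_T\le[F(x_0)-F^*]_++5 .$$
Sum (9) over $j$ and average over the initial data, setting $\Gamma_j=0$ when the initial conditions fail. We obtain
$$\mathbb E\Gamma_{\hat\jmath}\le3\Big(\frac{2\Delta}J+\frac{\epsilon r}{100}\Big)\le0.06\,\epsilon r.\tag{10}$$

**Step 3: moderate violations force a large gap.** We claim that
$$8\ell\tau\le M_j\le\bar M\quad\Longrightarrow\quad\Gamma_j\ge7Lr.\tag{11}$$

Write $z=z_{jK}$, $\Psi=\Psi_{jK}$ and $D=D(z)$. Let $q\in X$ be nearest to $z$. By Lipschitz continuity and (2),
$$r\le M_j/L\le D\le2M_j/\nu\le\nu/(8L).$$
By (3), $\Psi(q)\le F(z)+LD+\beta\ell\tau$. Together with (8), this gives
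$$\Psi(z)-\Psi(q)\ge\beta M_j/2-LD\ge(\beta\nu/4-L)D=31LD .$$
Let $y$ be the point of $[z,q]$ at distance $r/2$ from $z$. Weak convexity and $\rho D/2\le16L$ yield
$$\Psi(z)-\Psi(y)\ge\frac r2\Big(31L-\frac{\rho D}2\Big)\ge7Lr .$$

**Step 4: large violations are unlikely.** The function $H/\beta$ is $1$-Lipschitz in $\|\cdot\|_\infty$. Hence $|Y_{j+1}-Y_j|\le Lr/2+4\tau\le5\tau$.

Suppose $8\ell\tau\le M_j\le\bar M$. The value $F(z_t)$ changes by at most $Lr/2$ in $K$ iterations, so (9) and (11) imply
$$\mathbb E_{jK}[Y_{j+1}-Y_j]\le-Lr/\beta=-\tau/(8\beta).$$
With $s=1/(200\beta\tau)$, it follows that
$$\mathbb E_{jK}e^{s(Y_{j+1}-Y_j)}\le1-\frac{s\tau}{8\beta}+25s^2\tau^2=1 .$$
If instead $M_j<8\ell\tau$, then $Y_{j+1}\le10\ell\tau$.

Let $j^*$ be the first $j$ with $M_j>\bar M$. Summing over the two cases and using $M_0\le\bar M/2$, we get
$$\mathbb Ee^{sY_{J\wedge j^*}}\le e^{sY_0}+Je^{10s\ell\tau}\le(J+1)e^{s(\bar M/2+10\ell\tau)} .$$
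If $j^*\le J$, then $Y_{j^*}\ge\bar M-2\ell\tau$. Since $\bar M\ge\epsilon=500\beta\ell\tau$, Markov's inequality gives
$$\Pr(j^*\le J)\le(J+1)e^{-s(\bar M/2-12\ell\tau)}\le(J+1)e^{-\ell}\le p .$$

**Step 5: the KKT conditions.** Except on an event of probability at most $4p$, the initial conditions hold and the algorithm coincides with the frozen process. On the exceptional event, take $\bar x$ to be the output and $\lambda=0$. The residual is then at most $L$.

Otherwise apply Lemma A.1 to $\Psi_{\hat\jmath K}$ on $\mathbb B(z_{\hat\jmath K},r/2)$. It gives $\bar x$ within $r/4\le\nu\epsilon$ of the output, with $\operatorname{dist}(0,\partial\Psi_{\hat\jmath K}(\bar x))\le4\Gamma_{\hat\jmath}/r$. For members of the pool set
$$\lambda_k=\beta\pi_k(\mathbf h(\bar x)+e_{\hat\jmath K})\,\mathbf 1\{h_k(\bar x)\ge0\}.$$
Add the multipliers of repeated indices, and give all other constraints multiplier zero. Then (iv) holds.

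If $h_k(\bar x)<0$, then $\pi_k\le e^{2-\ell}$. The terms dropped from (4) therefore have total norm at most $\beta Lne^{2-\ell}\le\epsilon/4$. By (10),
$$\mathbb E\operatorname{res}(\bar x,\lambda)\le0.24\epsilon+\epsilon/4+4pL\le\epsilon,$$
which proves (i).

By (10), (11) and Step 4, we are in the second case with $M_{\hat\jmath}<8\ell\tau$, except with probability at most $5p+0.06\epsilon/(7L)\le\epsilon$. On this event (2) gives $D(z_{\hat\jmath K})\le9\ell\tau/\nu$. Every one of the $m$ constraints then satisfies
$$h_k(\bar x)\le L(9\ell\tau/\nu+r/4)\le\beta\ell\tau\le\epsilon .$$
Also $\sum_k\lambda_k|h_k(\bar x)|\le\beta(8\ell\tau+Lr/4)\le\epsilon$. This proves (ii) and (iii).

Finally, $J=\tilde O(\Delta\nu^{-1}\epsilon^{-2})$ and $K=\tilde O(\nu^{-2}\epsilon^{-2}+n\nu^{-1}\epsilon^{-1})$. Computing $u_0$ takes $\tilde O(n\nu^{-2}\epsilon^{-2})$ calls. Lemma A.2 now gives the stated count. ∎

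## Appendix C. Proof of Theorem 5.3

In this appendix, set
$$\beta=4\kappa,\qquad\rho=5\kappa L,\qquad a=\frac\epsilon{10\kappa L},\qquad\tau=\frac{La}\beta .$$
Let $\psi$ be the Huber hinge, defined by $\psi(0)=0$ and $\psi'(s)=\min\{1,[s]_+/\tau\}$. Put
$$\Phi=F+\beta P,\qquad\tilde\Phi=F+\frac\beta m\sum_k\psi(h_k).$$
Then $\tilde\Phi$ is $\rho$-weakly convex and $\Phi-La/2\le\tilde\Phi\le\Phi$. Lemma 4.1 gives $\Phi\ge F^*$.

**Small subgradients imply near feasibility.** We claim that
$$\operatorname{dist}(0,\partial\tilde\Phi(y))\le L\quad\Longrightarrow\quad D(y)\le a.\tag{12}$$
Suppose $D(y)>a$. On $\mathbb B(y,a)$, all subgradients of $\Phi$ have norm at least $\beta\delta-L=3L$. A minimizer $y'$ of $\Phi+2L\|\cdot-y\|$ over this ball must therefore lie on the boundary. Hence $\Phi(y')\le\Phi(y)-2La$, and so $\tilde\Phi(y')\le\tilde\Phi(y)-\frac32La$. But weak convexity gives
$$\tilde\Phi(y')\ge\tilde\Phi(y)-La-\rho a^2/2\ge\tilde\Phi(y)-\tfrac54La,$$
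a contradiction.

**The estimator.** At a point $x$, draw $k$ uniformly. Let $\hat h_j$ be the average of $2^j\lceil L^2/\tau^2\rceil$ samples of $h_k(x)$, so that $\mathbb E|\psi'(\hat h_j)-\psi'(h_k(x))|^2\le2^{-j}$. Put $\bar\jmath=\lceil2\log_2(8\beta L/\epsilon)\rceil$. Draw $j\ge1$ with probability $2^{-j}$ and, using independent subgradient samples, set
$$w=\psi'(\hat h_0)+2^j\mathbf 1_{j\le\bar\jmath}\big(\psi'(\hat h_j)-\psi'(\hat h_{j-1})\big),\qquad g=\partial f(x,\zeta)+\beta w\,\partial h_k(x,\xi).$$
Given $k$, we have $\mathbb Ew=\mathbb E\psi'(\hat h_{\bar\jmath})$ and $\mathbb Ew^2\le2+12\bar\jmath$. Thus $\mathbb Eg$ lies within $\epsilon/8$ of $\partial\tilde\Phi(x)$, and $\mathbb E\|g\|^2\le G^2$ for some $G=\tilde O(\delta^{-1})$. The expected cost of $g$ is $\tilde O(\delta^{-4}\epsilon^{-2})$.

**Part (a).** Run $x_{t+1}=x_t-\eta g_t$ with $\eta=\epsilon^2/(32\rho G^2)$ and $T=\lceil16\Delta_0/(\eta\epsilon^2)\rceil$. Return a uniformly chosen $x\in\{x_0,\dots,x_{T-1}\}$.

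We follow the envelope argument of Davis & Drusvyatskiy (2019). Let $\varphi(x)=\min_y\{\tilde\Phi(y)+\rho\|y-x\|^2\}$, with minimizer $\bar x$. Put $\mathcal N(x)=2\rho\|x-\bar x\|$, so that $\operatorname{dist}(0,\partial\tilde\Phi(\bar x))\le\mathcal N(x)$. Weak convexity gives
$$\langle\mathbb Eg,\bar x-x\rangle\le-\frac\rho2\|x-\bar x\|^2+\frac\epsilon8\|x-\bar x\|\le-\frac\rho4\|x-\bar x\|^2+\frac{\epsilon^2}{64\rho}.$$
Using $\bar x_t$ as a trial point in $\varphi(x_{t+1})$, we obtain
$$\mathbb E_t\varphi(x_{t+1})\le\varphi(x_t)-\eta\,\mathcal N(x_t)^2/8+\eta\epsilon^2/16.\tag{13}$$
Since $\varphi\ge F^*-1$, summation gives $\mathbb E\mathcal N(x)^2\le\epsilon^2$.

Take $\lambda_k=\beta\psi'(h_k(\bar x))/m$. Conditions (i) and (iv) follow. With probability at least $1-\epsilon^2$ we have $\mathcal N(x)\le L$. Then (12) gives $h_k(\bar x)\le La\le\epsilon/\beta$ for all $k$, which implies (ii) and (iii). Since $T=\tilde O(\Delta_0\delta^{-3}\epsilon^{-4})$, the total cost is as stated.

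**Part (b).** With probability at least $3/4$, a run has $\mathcal N(x)\le2\epsilon$. In that case $D(x)\le\epsilon/\rho+a=3a$.

Make $N=\lceil\log_2(2/p')\rceil$ independent runs. For each output, draw $\lceil2\kappa\log(4N/p')\rceil$ indices and estimate their values within $La$, with total failure probability at most $p'/4$. Select the output with the smallest estimated maximum.

With probability at least $1-p'$, three things hold: some run has $D\le3a$; all estimates are accurate; and each infeasible output has a sampled index with $h_k\ge\delta D/2$. The true sampled maximum at the selected point is then at most $5La$. So $D\le10\kappa a=\epsilon/L$ there, and $\max_kh_k\le\epsilon$.

Finally, $\tilde\Phi\ge F$ implies $F\le\varphi+L^2/(4\rho)$. By (13), each run satisfies $\mathbb E[F(x)-F^*]_+\le2\Delta_0+L$. The selected point satisfies this bound multiplied by $N$. ∎

## Appendix D. Analysis of Setting II

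### D.1 Geometry of the feasible set

For $q\in X$, define
$$I(q)=\{k:h_k(q)=0\},\qquad\mathcal T(q)=\{s:\langle\nabla h_k(q),s\rangle\le0\text{ for all }k\in I(q)\},$$
and let $d_q(s)=\operatorname{dist}(s,\mathcal T(q))$. Clearly
$$\langle\nabla h_k(q),s\rangle\le L\,d_q(s)\qquad\text{for }k\in I(q).\tag{14}$$

**Lemma D.1.** For all $q\in X$ and $s\in\mathbb R^d$,
$$\delta\,d_q(s)\le\frac1m\sum_{k\in I(q)}[\langle\nabla h_k(q),s\rangle]_+.\tag{15}$$
If $q$ is a point of $X$ nearest to $y$, then $D(y+ts)\le D(y)+t\,d_q(s)+o(t)$ as $t\downarrow0$.

*Proof.* The right side of (15) equals $\lim_{t\downarrow0}P(q+ts)/t$. Let $q_t\in X$ be nearest to $q+ts$. The vectors $(q_t-q)/t$ are bounded, and their cluster points lie in $\mathcal T(q)$. Hence $d_q(s)\le\liminf_{t\downarrow0}D(q+ts)/t$, and $\delta D\le P$ gives (15).

For the second claim, let $s'$ be the projection of $s$ onto $\mathcal T(q)$. Then $D(q+ts')\le P(q+ts')/\delta=o(t)$. The triangle inequality finishes the proof. ∎

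**Lemma D.2.** For every $q\in X$, the gradients $\nabla h_k(q)$ with $k\in I(q)$ span at most $\kappa^2+\kappa$ dimensions.

*Proof.* Write $a_k=\nabla h_k(q)$, $\mathcal T=\mathcal T(q)$ and $U=\operatorname{span}\mathcal T$.

A unit vector $s\in U^\perp$ has $d_q(s)=1$. So (15) and Cauchy–Schwarz give $\delta^2\le\frac1m\sum_{k\in I(q)}\langle a_k,s\rangle^2$. Summing over an orthonormal basis of $U^\perp$ yields $\dim U^\perp\le\kappa^2$.

Now take a facet of the polyhedral cone $\mathcal T$, with outward unit normal $v\in U$ and a relative interior point $w$. Then $d_q(w+tv)=t$ for $t>0$. For small $t$, an index contributes to (15) at $w+tv$ only if $\langle a_k,w\rangle=0$ and $\langle a_k,v\rangle>0$. Such an $a_k$ vanishes on the whole facet, so its projection onto $U$ is a positive multiple of $v$.

Each of these indices contributes at most $Lt/m$, so there are at least $m/\kappa$ of them. Different facets give disjoint sets of indices. Hence $\mathcal T$ has at most $\kappa$ facets.

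The subspace $\mathcal T\cap(-\mathcal T)$ therefore has codimension at most $\kappa^2+\kappa$. It is the orthogonal complement of the span in question. ∎

The next lemma passes from a single feasible point to a neighborhood.

**Lemma D.3.** Fix $x$, $R>0$ and $p'\in(0,1)$. Let $S$ consist of $\lceil C\kappa^3\log(2\kappa/p')\rceil$ independent uniform indices, where $C$ is a sufficiently large absolute constant. Put
$$\mu(s)=\max\big(\{0\}\cup\{\langle\nabla h_k(x),s\rangle:k\in S,\ h_k(x)\ge-LR\}\big).$$
If $D(x)\le R/8$, then with probability at least $1-p'$,
$$D(x+s)\le D(x)+\frac{4\kappa}\delta\big(\mu(s)+2LR\|s\|\big)\qquad\text{for all }\|s\|\le R/8.\tag{16}$$

*Proof.* Choose points $q_1,q_2,\dots$ of $X\cap\mathbb B(x,R)$ greedily, for as long as the next point has at least $m/(2\kappa)$ active indices that are not active at an earlier one. At most $2\kappa$ points are chosen, and they do not depend on $S$. Call an index *captured* if it is active at some $q_i$. Every $q\in X\cap\mathbb B(x,R)$ then has fewer than $m/(2\kappa)$ active indices that are not captured.

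Fix $i$. If $d_{q_i}(s)>0$, then (14) and (15) show that the set
$$\{k\in I(q_i):\langle\nabla h_k(q_i),s\rangle\ge\delta\,d_{q_i}(s)/2\}$$
has at least $m/(2\kappa)$ elements. By Lemma D.2, these sets form a system of VC dimension at most $\kappa^2+\kappa+1$ as $s$ varies. By the net theorem, with probability at least $1-p'$ the sample meets all of them, for every $i$.

Each $k\in I(q_i)$ satisfies $h_k(x)\ge-LR$ and $\|\nabla h_k(q_i)-\nabla h_k(x)\|\le LR$. On this event, therefore,
$$d_{q_i}(s)\le\frac2\delta\big(\mu(s)+LR\|s\|\big)\qquad\text{for all }i\text{ and }s.$$

Now let $q\in X\cap\mathbb B(x,R)$. If $k\in I(q)\cap I(q_i)$, then (14) gives
$$\langle\nabla h_k(q),s\rangle\le L\,d_{q_i}(s)+2LR\|s\|\le2\kappa\big(\mu(s)+2LR\|s\|\big).$$
By (14) again, the indices that are not captured contribute at most $\delta\,d_q(s)/2$ to (15). Consequently
$$d_q(s)\le\frac{4\kappa}\delta\big(\mu(s)+2LR\|s\|\big).$$
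Every point of the segment $[x,x+s]$ has its nearest feasible points in $\mathbb B(x,R)$. Integrating the derivative bound of Lemma D.1 along this segment proves (16). ∎

### D.2 The algorithm

In this appendix, set
$$b=2^{13}\kappa^3L,\quad\beta=\frac{4\kappa b}\delta,\quad R=\frac\epsilon{400\beta L},\quad r=\frac R8,\quad\zeta=\frac{\delta R}{128},\quad\omega=\frac R{2^{11}\kappa^2L},$$
$$G=3\beta L,\qquad K=\Big\lceil\Big(\frac{1000G}\epsilon\Big)^2\Big\rceil,\qquad J=\Big\lceil\frac{100(\Delta+64\kappa^2L)}{\epsilon r}\Big\rceil .$$

> **Algorithm 2.** For $j=0,\dots,J-1$:
>
> 1. Draw a new list $S$ as in Lemma D.3, with $p'=p/(3J)$.
> 2. For $k\in S$, estimate $h_k(x_j)$ by $\hat u_k$ within $\zeta$, and $\nabla h_k(x_j)$ by $\hat a_k$ within $LR$. Use median of means with total failure probability $p'$.
> 3. *Restoration.* If $\max_k\hat u_k\ge4\zeta$, take a maximizing $k$ and set $x_{j+1}=x_j-\omega\hat a_k$.
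> 4. *Descent.* Otherwise let $A=\{k\in S:\hat u_k\ge-LR-\zeta\}$ and
> $$Q(s)=F(x_j+s)+\beta\max\big(\{0\}\cup\{\langle\hat a_k,s\rangle:k\in A\}\big).$$
> Starting at $0$, run $K$ projected stochastic subgradient steps on $Q$ over $\mathbb B(0,r)$, with step size $r/(G\sqrt K)$. Set $x_{j+1}=x_j+\bar s$, where $\bar s$ is the average iterate.
>
> Return $x_{\hat\jmath}$, with $\hat\jmath$ uniform in $\{0,\dots,J-1\}$.

### D.3 Proof of Theorem 5.4

Call a round *good* if all of the following hold:

- the estimates are accurate;
- inequality (16) holds at $x_j$ when $D(x_j)\le r$;
- the list contains an index with $h_k(x_j)\ge\delta D(x_j)/2$ when $x_j\notin X$.

Given the past, a round is good with probability at least $1-p/J$. For the analysis, stop the process at the first bad round, or at the start if (6) fails. Stopping occurs with probability at most $2p$.

We use the potential $\mathcal U=F+bD$, which is at least $F^*$. By (6), $D(x_0)\le\delta/(128L)$, so $bD(x_0)\le64\kappa^2L$. Both cases below preserve the invariant $D(x_j)\le\delta/(8L)$.

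**Restoration rounds.** Write $D=D(x_j)$, and let $q\in X$ be nearest to $x_j$. The chosen index satisfies $h_k(x_j)\ge3\zeta$ and $h_k(x_j)+2\zeta\ge\delta D/2$. Hence $h_k(x_j)\ge\delta D/4$ and $D\ge3\zeta/L\ge R/(64\kappa)$.

Since $LR\le\delta/16$ and $LD\le\delta/8$,
$$\langle\hat a_k,x_j-q\rangle\ge h_k(x_j)-LD^2/2-LRD\ge\delta D/8 .$$
Also $\|\hat a_k\|\le2L$ and $4\omega L^2\le\delta D/8$. Expanding $\|x_{j+1}-q\|^2$ gives $D(x_{j+1})^2\le D^2-\omega\delta D/8$, and so $D(x_{j+1})\le D-\omega\delta/16$. Therefore
$$\mathcal U(x_{j+1})-\mathcal U(x_j)\le2L^2\omega-b\omega\delta/16\le-Lr .$$
For such a round put $\Gamma_j=Lr$.

**Descent rounds.** Here $D(x_j)\le10\zeta/\delta\le r$, so $D(x_{j+1})\le2r\le\delta/(8L)$. The set $A$ contains every index that appears in $\mu$. By (16) and the accuracy of $\hat a_k$,
$$\mathcal U(x_j+s)-\mathcal U(x_j)\le Q(s)-Q(0)+3\beta LRr\qquad\text{for }\|s\|\le r .$$

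Put $\Gamma_j=Q(0)-\min_{\mathbb B(0,r)}Q$. The function $Q$ is $L$-weakly convex, and its stochastic subgradients have second moment at most $G^2$. The usual telescoping of squared distances bounds the average expected suboptimality of the $K$ iterates by $rG/\sqrt K+2Lr^2$. Passing to their average adds at most $Lr^2/2$. Thus, in expectation over the inner steps,
$$\mathcal U(x_{j+1})-\mathcal U(x_j)\le-\Gamma_j+\frac{rG}{\sqrt K}+3Lr^2+3\beta LRr\le-\Gamma_j+\frac{\epsilon r}{100}.$$

**The KKT conditions.** Set $\Gamma_j=0$ once the process has stopped. Summing over the rounds gives $\mathbb E\Gamma_{\hat\jmath}\le\epsilon r/50$. In particular, round $\hat\jmath$ is a restoration round of the stopped process with probability at most $\epsilon/(50L)$.

On restoration rounds and after stopping, take $\bar x=x_{\hat\jmath}$ and $\lambda=0$. The residual is at most $L$, which equals $\Gamma_{\hat\jmath}/r$ on a restoration round.

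On a descent round, apply Lemma A.1 to $Q$. It gives $\bar x$ within $r/2$ of $x_{\hat\jmath}$, and $\lambda\ge0$ supported on $A$, such that
$$\sum_k\lambda_k\le\beta,\qquad\operatorname{dist}\Big(0,\partial F(\bar x)+\sum_k\lambda_k\hat a_k\Big)\le2\Gamma_{\hat\jmath}/r .$$
Since $\|\hat a_k-\nabla h_k(\bar x)\|\le2LR$,
$$\mathbb E\operatorname{res}(\bar x,\lambda)\le\epsilon/25+2\beta LR+2pL\le\epsilon .$$

On a descent round we also have $h_k(\bar x)\le LD(\bar x)\le2Lr$ for all $k$, and $h_k(\bar x)\ge-3LR$ for $k\in A$. These bounds give (ii) and (iii). They fail with probability at most $2p+\epsilon/(50L)\le\epsilon$.

Each round costs $\tilde O(\kappa^3\zeta^{-2})+K=\tilde O(\delta^{-15}\epsilon^{-2})$ calls, and $J=\tilde O(\Delta\delta^{-7}\epsilon^{-2})$. ∎

## Appendix E. Proof of Theorem 5.5

We use the sequential case of Theorem 1 in Liu (2026).

> There are absolute constants $c_0,c>0$ with the following property. Let $\varepsilon^2\le c_0\min\{G^2,\rho\Delta\}$. In a sufficiently large dimension, consider a randomized algorithm that makes at most $c\min\{\rho G^2\Delta\varepsilon^{-4},G^6\varepsilon^{-6}\}$ queries for exact values and subdifferentials. Then there is a $G$-Lipschitz, $\rho$-weakly convex $f$ with $f(0)-\inf f\le\Delta$ for which its output satisfies $\|\nabla f_{1/(2\rho)}(x)\|>\varepsilon$ with probability at least $3/4$.

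Here $f_{1/(2\rho)}(x)=\min_w\{f(w)+\rho\|w-x\|^2\}$ is the Moreau envelope.

**Part (b).** Let $f$ belong to this class with $G=\rho=1/\nu$. With extra variables $y\in\mathbb R^m$, define
$$F(x,y)=\frac1{\sqrt m}\sum_ky_k,\qquad h_k(x,y)=\nu\big(f(x)-f(0)\big)-\sigma y_k .$$
Assumption 3.1 holds with $L=2$. FRVP holds because the $y$-block of the Jacobian is $-\sigma I$. The origin is feasible, and every feasible point satisfies $F\ge f(x)-f(0)\ge-\Delta$. After one query at $0$, each oracle call can be answered with one query to $f$.

With probability at least $1/2$, the algorithm's residual is at most $2\epsilon$. On this event, take the inner product of the $y$-component of the residual with $\mathbf 1/\sqrt m$. This gives $\nu\sum_k\lambda_k\ge1-2\epsilon\ge1/2$. Since $\partial f(\bar x)$ is convex, the $x$-component then gives $\operatorname{dist}(0,\partial f(\bar x))\le4\epsilon$.

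We have $\|x-\bar x\|\le\epsilon/\rho$. So the $\rho$-strongly convex function $f+\rho\|\cdot-x\|^2$ has a subgradient of norm at most $6\epsilon$ at $\bar x$. Its minimizer therefore lies within $7\epsilon/\rho$ of $x$, which means $\|\nabla f_{1/(2\rho)}(x)\|\le14\epsilon$.

Stop the algorithm after eight times its worst-case expected number of calls. It still succeeds with probability at least $3/8>1/4$. Liu's theorem with $\varepsilon=14\epsilon$, together with $\Delta\le\epsilon^{-2}$, gives the lower bound $\Omega(\Delta\nu^{-3}\epsilon^{-4})$.

**Part (a).** Use the same construction with one constraint and $\sigma=\delta$, and repeat that constraint $m$ times. Repetition changes neither $P$ nor the set of attainable residuals. ∎
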